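# The Largest Factor by Which Adaptive Placement Reduces Single Video Server Load in Large Random Video-on-Demand Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A video, coded separately from other videos, is requested by $m$ peers, each connected to $L$ of $n$ caches chosen uniformly at random. We determine how far adaptive placement can improve on fixed uniform placement. Let $\rho$ be the smallest ratio of adaptive to fixed server load over all storage levels below $n/L$ copies. For $n\to\infty$, any $2\le L\le n/2$ and any $m$, we prove that $\rho-\min\{d_{\min}/d,\Theta(m/n)\}\to0$ in probability. Here $d_{\min}$ and $d$ are the minimum and mean numbers of peers per cache, and $\Theta$ is an explicit Gaussian function. We also show that fixed placement becomes an exactly optimal way to serve every peer at the sharp threshold $m=\max\{2n,(n/L)\ln n\}$. This extends the threshold for perfect fractional matchings in random hypergraphs from fixed edge size to every edge size up to $n/2$.

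## I. Introduction

In a cache-assisted video-on-demand system, each peer collects what it can from a few caches and obtains the rest from a central server. With a maximum-distance-separable (MDS) code, the fractions of a video held by different caches add up. If every peer reaches $L$ of $n$ caches, storing a fraction $1/L$ in each cache serves everyone with $n/L$ copies.

This fixed placement needs no information about the requests. An adaptive placement uses that information, at the cost of collecting it and solving a linear program. Yang and Hajek [1] compared the two on random topologies. They observed that the advantage of adaptation fades as a video becomes popular, and their hybrid policy therefore gives popular videos the fixed placement. Their analysis does not say how popular a video must be, or how much of the remaining server load adaptation could still remove.

We answer both questions as $n\to\infty$, for separately coded videos and $2\le L\le n/2$. Adaptation can exploit the topology in two ways. It can take storage away from the cache with the fewest requests. It can also make small coordinated changes in all caches, which helps even when the caches have almost equal numbers of requests. Our main result is a matching lower bound: no placement reduces the load by an asymptotically larger factor than the better of these two methods. The factor is attained near $n/L$ copies, which is where the hybrid policy operates for popular videos.

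Section II reviews earlier work, and Section III gives the model and the results. Section IV contains the single video analysis. Section V compares the two methods, Section VI treats multiple videos, and Section VII concludes.

## II. Related Work

We use the model of [1]. A similar linear program appears in FemtoCaching [2], and Alon et al. [3] connected storage allocation with fractional matchings. Arpino et al. [4] estimated integrality gaps of random covering problems up to constant factors, and Balkanski et al. [5] analyzed greedy coverage on random instances. Such estimates do not determine the load ratio, because both loads vanish as the storage approaches $n/L$.

For fixed $L$, Krivelevich [6] proved that a random hypergraph has a perfect fractional matching as soon as it has no isolated vertex. Devlin and Kahn [7] gave a shorter proof. Our ratio $\rho$ is the density of the largest fractional regular subhypergraph. Nearly optimal regular subhypergraphs are known from packing theorems for graphs [8], and for fixed $L$ at polylogarithmic degree [9]. We allow $L$ to grow, and then the minimum degree is no longer the only obstruction.

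The second obstruction is geometric. Wendel [10] showed that about $2n$ symmetric random points in general position are needed to enclose the origin in $n$ dimensions. Wagner and Welzl [11] showed that other continuous distributions need at least as many. Tikhomirov [12] treated discrete distributions with independent, symmetric, subgaussian coordinates. Our vectors have dependent coordinates and may be very sparse and skewed.

The function $\Theta$ comes from a Gaussian calculation of a standard kind, going back to Gardner [13] and made rigorous through Gordon's inequality [14], [15]. Our row replacement argument follows the approach of Montanari and Saeed [16]. Our use of expansion follows Berinde et al. [17]. The new step is to control all perturbations of the placement together, including those for which the Gaussian prediction is false.

## III. Model and Assumptions

### A. Problem Formulation

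We use the following notation.

- $n$ is the number of caches, and $m\ge1$ is the number of peers requesting the video.
- $N_u$ is the set of caches of peer $u$. These sets are independent and uniform among sets of size $L$, where $2\le L\le n/2$.
- $p=L/n$, and $d=pm$ is the mean number of peers connected to a cache. The minimum is $d_{\min}$.
- $a_u=\mathbf 1_{N_u}-p\mathbf 1$ is row $u$ of the matrix $A$, and $a$ is a generic row.
- For $v\in\mathbb R^n$, $v(S)=\sum_{h\in S}v_h$, $\bar v$ is the mean coordinate, $\|v\|$ is the Euclidean norm, and $\|v\|_*=E|a\cdot v|$.
- $t_+=\max\{t,0\}$ and $t_-=(-t)_+$.

Both $L$ and $m$ may depend on $n$. "Whp" means with probability tending to one as $n\to\infty$.

A placement $w\in[0,1]^n$ uses $C=\sum_hw_h$ copies and leaves the server load
$$\Lambda(w)=\sum_u\bigl(1-w(N_u)\bigr)_+ .$$
For $C\le n/L$, the fixed fractional placement $w_h=C/n$ has load $\Lambda_{FF}(C)=m(1-pC)$. The adaptive fractional load $\Lambda_{AF}(C)$ is the minimum over all placements with $C$ copies, including whole storage placements. Define
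$$\rho=\inf_{0\le C<n/L}\frac{\Lambda_{AF}(C)}{\Lambda_{FF}(C)} .$$

**Proposition III.1.** Let $J(v)=\frac1m\sum_u(1-a_u\cdot v)_+$. Then
$$\rho=\min_{v}J(v)=\max\Bigl\{\tfrac1m\textstyle\sum_uy_u:\ y\in[0,1]^m,\ A^{\mathsf T}y=0\Bigr\}.$$
The load ratio equals $\rho$ for all $C<n/L$ sufficiently close to $n/L$.

*Proof.* With $s=1-pC$, we have $1-w(N_u)=s-a_u\cdot w$. Hence $\Lambda(w)/\Lambda_{FF}(C)=J(w/s)$. Conversely, $A\mathbf 1=0$, so $J$ has a minimizer $v$ with $\bar v=0$. For small $s>0$, the vector $w=\frac{1-s}{L}\mathbf 1+sv$ is a placement with ratio $J(v)$. The last expression follows by linear programming duality. ∎

Thus $\rho>0$ exactly when there is a *perfect fractional matching*, meaning $y\ge0$ with $\sum_uy_u\mathbf 1_{N_u}=\mathbf 1$. Otherwise, fewer than $n/L$ copies can serve every peer.

### B. Main Results

Let $\gamma$ be standard normal. For a function $f=f(\gamma)$, write $\|f\|=(Ef^2)^{1/2}$. Define
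$$\Theta(\kappa)=\sup\bigl\{Ef:\ 0\le f\le1,\ E[\gamma f]\ge\|f\|/\sqrt\kappa\bigr\},$$
with $\Theta(0)=0$ and $\Theta(\infty)=1$.

**Theorem III.2.** For any sequences $2\le L\le n/2$ and $m\ge1$,
$$\rho-\min\{d_{\min}/d,\ \Theta(m/n)\}\longrightarrow0\quad\text{in probability.}$$

**Theorem III.3.** Let $2\le L\le n/2$ and $m^*=\max\{2n,(n/L)\ln n\}$. Fix $\varepsilon>0$.

(a) If $m\le(1-\varepsilon)m^*$, then whp some placement with fewer than $n/L$ copies has zero server load.

(b) If $m\ge(1+\varepsilon)m^*$, then whp $\Lambda_{AF}(C)\ge c\,\Lambda_{FF}(C)$ for all $C<n/L$, where $c>0$ depends only on $\varepsilon$.

We need three properties of $\Theta$.

**Proposition III.4.**

(i) $\Theta$ is nondecreasing and continuous on $[0,\infty]$, and it vanishes exactly on $[0,2]$.

(ii) If $2<\kappa<\infty$ and $0<\theta<\Theta(\kappa)$, there are $c>0$ and $f$ with
$$Ef=\theta,\qquad 2c\le f\le1-2c,\qquad E[\gamma f]-\|f\|/\sqrt\kappa\ge2c.$$

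(iii) If $2<\kappa<\infty$, there are $\alpha<0$ and $\beta>\alpha$ such that $r=\min\{(\gamma-\alpha)_+,\beta-\alpha\}$ satisfies
$$P(\alpha<\gamma<\beta)=Er^2=1/\kappa .$$
For any such pair, $\Theta(\kappa)=E(\gamma-\beta)_+/|\alpha|$.

*Proof.* Monotonicity is clear. For $f\ge0$ we have $E[\gamma f]\le\|f\|/\sqrt2$, with equality only for multiples of $\gamma_+$. So only $f=0$ is feasible when $\kappa\le2$.

The slack $E[\gamma f]-\|f\|/\sqrt\kappa$ is concave and positively homogeneous in $f$. For $\kappa>2$ it is positive at $f_0=\min\{\gamma_+/D,1\}$ when $D$ is large. Mixing a little of $f_0$ into a feasible $f$ therefore gives positive slack, which proves lower semicontinuity. Mixing in a much smaller amount of the constant $1$ and then scaling down proves (ii).

Upper semicontinuity follows from weak compactness in $L^2$ and weak lower semicontinuity of the norm. Each $\mathbf 1\{\gamma>-t\}$ is feasible for large $\kappa$, which gives continuity at infinity.

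For (iii), define $\beta$ from $\alpha\le0$ by $P(\alpha<\gamma<\beta)=1/\kappa$. At $\alpha=0$, with $\varphi$ the normal density,
$$Er^2=1/\kappa-\beta\varphi(\beta)+\beta^2P(\gamma>\beta)<1/\kappa .$$
As $\alpha\to-\infty$, we have $Er^2\to\infty$. So a suitable pair exists. Every feasible $f$ has $E[\gamma f]\ge\|f\|\|r\|\ge E[fr]$, and hence
$$|\alpha|\,Ef\le E[f(\gamma-\alpha-r)]\le E(\gamma-\beta)_+ .$$
Integration by parts gives $E[\gamma r]=1/\kappa$. Thus $f=r/(\beta-\alpha)$ is feasible and gives equality throughout. ∎

## IV. Single Video Placement Analysis

Taking $v=-\mathbf 1_{\{h\}}/p$ for a cache $h$ with the fewest peers gives
$$\rho\le d_{\min}/d. \tag{1}$$
The events that individual caches have no peers are pairwise negatively correlated. By Chebyshev's inequality,
$$n(1-p)^m\to\infty\quad\Longrightarrow\quad d_{\min}=\rho=0\ \text{ whp}. \tag{2}$$
Since $1-p\ge4^{-p}$, this covers $d<\frac12\ln n$. In Sections IV-A to IV-D we assume that
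$$d\ge\tfrac12\ln n,\qquad m/n\to\kappa\in[2,\infty].$$
If $\kappa<\infty$, these assumptions force $L\to\infty$.

### A. Basic Estimates

The variance formula for sampling without replacement and the triangle inequality give
$$E(a\cdot v)^2\le p\|v\|^2,\qquad\|v\|_*\le2p\|v\|_1. \tag{3}$$

We use Hájek's coupling [18]. Order the caches at random. Let $N$ consist of the first $L$ and $N'$ of the first $L'$, where $L'\sim\mathrm{Bin}(n,p)$ is independent of the order. Put $a=\mathbf 1_N-p\mathbf 1$ and $b=\mathbf 1_{N'}-p\mathbf 1$. The coordinates of $b$ are independent.

Up to sign, $(a-b)\cdot v$ is a sum of $|L'-L|$ coordinates of $v$ sampled without replacement. Therefore
$$E\bigl((a-b)\cdot v\bigr)^2\le p\|v\|^2/\sqrt L+L\bar v^2. \tag{4}$$

By symmetry, $E[b\mid a]=c_0a$, where
$$c_0=1-\frac{E|L'-L|}{2L(1-p)}\ge\frac12.$$
So $E\|A\|\le2E\|B\|$ in operator norm, where $B$ has $m$ independent rows distributed as $b$.

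Seginer's theorem [19] applies to matrices with i.i.d. centered entries. It bounds the expected operator norm by an absolute constant times the sum of the expected largest row norm and the expected largest column norm. For $B$, binomial tail bounds make both $O(\sqrt d)$, since $L\le d$ and $\ln m\le\ln(dn)\le3d$. Thus $E\|A\|=O(\sqrt d)$.

For $K\ge1$, the event $\mathcal E_K=\{\|A\|\le K\sqrt d\}$ therefore has probability $1-O(1/K)$. It suffices to prove each whp statement on $\mathcal E_K$ for every fixed $K$. On this event, column norms show that each cache has at most $4K^2d$ peers, and
$$\tfrac1m\|Av\|^2\le K^2p\|v\|^2,\qquad\tfrac1m\|Av\|_1\le5K^2p\|v\|_1. \tag{5}$$
We will also truncate losses using
$$0\le t_+-\min\{t_+,D\}\le t^2/D. \tag{6}$$

### B. Gaussian Replacement

Let $\sigma_0=\sqrt{p(1-p)}$. Let $G$ be an independent $m\times n$ standard Gaussian matrix with rows $g_u$. Recall that $E\|G\|^2=O(m)$.

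**Proposition IV.1.** Suppose $\kappa<\infty$. Fix $T$ and a bounded Lipschitz function $\ell$. For each $n$, let $z$ be a vector and let $\mathcal X$ be a nonempty compact set of vectors whose supports avoid that of $z$. Assume, uniformly over $x\in\mathcal X$, that
$$p\|z\|^2,\ p\|x\|^2\le T,\qquad\|x\|_\infty,\ \sqrt L|\bar x|,\ \sqrt L|\bar z|\to0 .$$
Let $\psi$ be $O(1)$-Lipschitz on $\mathcal X$ for the norm $\sqrt p\|\cdot\|$. Put
$$F=\min_{x\in\mathcal X}\Bigl\{\frac1m\sum_u\ell(a_u\cdot z+a_u\cdot x)+\psi(x)\Bigr\},$$
and define $F^G$ by replacing $a_u\cdot x$ with $\sigma_0g_u\cdot x$. Then $EF-EF^G\to0$. Moreover, $P(|F-EF|>\varepsilon)\le e^{-\Omega(m)}$ for fixed $\varepsilon>0$.

*Proof.* One row changes $F$ by at most $2\|\ell\|_\infty/m$, so McDiarmid's inequality gives the concentration.

Replace $\mathcal X$ by an $\varepsilon$-net for $\sqrt p\|\cdot\|$ of size at most $(1+2\sqrt T/\varepsilon)^n$. By the operator norm bounds, both expectations change by $O(\varepsilon)$. Next replace the minimum of the objective $H(x)$ by
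$$-\frac1{\tau m}\ln\sum_xe^{-\tau mH(x)} .$$
For a large constant $\tau$, this costs at most $\varepsilon$.

Now replace the rows one at a time. Put $\chi=e^{-\tau\ell}$. Given the other rows, one replacement changes the expectation by $1/(\tau m)$ times
$$E\ln\langle\chi(a\cdot z+a\cdot x)\rangle-E\ln\langle\chi(a\cdot z+\sigma_0g\cdot x)\rangle. \tag{7}$$
Here $\langle\cdot\rangle$ is an average over $x$ whose weights depend only on the other rows. It suffices to show that (7) tends to zero uniformly in these weights.

The values of $\chi$ lie in a fixed compact subinterval of $(0,\infty)$, where the logarithm is a uniform limit of polynomials. So it suffices to show, for fixed $k$ and uniformly in $x^1,\dots,x^k\in\mathcal X$, that
$$E\prod_j\chi(a\cdot z+a\cdot x^j)-E\prod_j\chi(a\cdot z+\sigma_0g\cdot x^j)\to0.$$
By (4), we may replace $a$ by $b$ in both terms. Then $b\cdot z$ is independent of the vector $(b\cdot x^j)_j$. That vector is a sum of independent centered terms of size $o(1)$, and it has the same bounded covariance matrix as $(\sigma_0g\cdot x^j)_j$. The multivariate Lindeberg theorem, applied along subsequences on which the covariances converge, completes the proof. ∎

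We analyze the Gaussian problem with the following case of the Gaussian min-max theorem [15, Theorem 3]. Fix numbers $\mu_u$, a compact set $\mathcal X$ and a continuous function $\psi$. Let $(\gamma_u)\in\mathbb R^m$ and $\xi\in\mathbb R^n$ be independent standard Gaussian vectors. Define
$$V_1=\min_{x\in\mathcal X}\Bigl\{\frac1m\sum_u(\mu_u-\sigma_0g_u\cdot x)_++\psi(x)\Bigr\},$$
$$V_2=\min_{x\in\mathcal X}\max_{y\in[0,1]^m}\Bigl\{\frac1m\sum_uy_u(\mu_u+\sigma_0\|x\|\gamma_u)+\frac{\sigma_0}m\|y\|\,\xi\cdot x+\psi(x)\Bigr\}.$$
Then, for every $t$,
$$P(V_1<t)\le2P(V_2\le t). \tag{8}$$
If $\mathcal X$ is convex and $\psi=0$, then also
$$P(V_1>t)\le2P(V_2\ge t). \tag{9}$$

### C. A Placement That Adjusts Every Cache

**Proposition IV.2.** For fixed $\varepsilon>0$, whp $\rho\le\Theta(\kappa)+\varepsilon$.

*Proof.* We may assume $\kappa<\infty$. Take $\kappa'>\kappa$, take $\alpha,\beta,r$ from Proposition III.4 for $\kappa'$, and set $\sigma=1/|\alpha|$. Use $\mu_u=1$, $\psi=0$ and
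$$\mathcal X=\{x:\ \bar x=0,\ \sigma_0\|x\|\le\sigma,\ \|x\|_\infty\le L^{-1/4}\}.$$

Clip the coordinates of $\xi$ to $[-L^{1/8},L^{1/8}]$ and subtract their mean, obtaining $\xi'$. Both $\|\xi'\|^2/n$ and $\xi\cdot\xi'/n$ tend to one in probability. Hence $x=-\sigma\xi'/(\sigma_0\|\xi'\|)$ has coordinates $O(L^{-3/8})$ and belongs to $\mathcal X$ whp. This choice gives
$$V_2\le\frac1m\max_y\Bigl\{\sum_uy_u(1+\sigma\gamma_u)-(1-o(1))\sigma\sqrt n\,\|y\|\Bigr\}.$$
The vector $(r(\gamma_u))_u$ has norm $(1+o(1))\sqrt{n\kappa/\kappa'}$. Since $\kappa<\kappa'$, Cauchy–Schwarz gives, whp,
$$V_2\le\frac1m\sum_u\bigl(1+\sigma\gamma_u-\sigma r(\gamma_u)\bigr)_+=\frac\sigma m\sum_u(\gamma_u-\beta)_+=\Theta(\kappa')+o(1).$$

By (9), the same bound holds for $V_1$. Apply Proposition IV.1 with $z=0$ and $\ell(t)=\min\{(1-t)_+,D\}$. Whp some $x\in\mathcal X$ has
$$\frac1m\sum_u\ell(a_u\cdot x)\le\Theta(\kappa')+o(1).$$
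On $\mathcal E_K$, (5) and (6) show that $J(x)$ exceeds the left side by at most $(2+4K^2\sigma^2)/D$. Choose $\kappa'$ close to $\kappa$, and then choose $D$ large. ∎

### D. A Lower Bound for All Placements

We bound the effect of moderate coordinates and very large coordinates separately, and then combine the bounds. The parameter $\mu$ below will account for the storage that the large coordinates add or remove.

**Proposition IV.3.** Let $0<\theta<\Theta(\kappa)$. There is $c_1=c_1(\theta,\kappa)>0$ such that, for any fixed $T,\varepsilon>0$, whp
$$\frac1m\sum_u(\mu-a_u\cdot v)_+\ge\theta\mu+c_1\|v\|_*-\varepsilon$$
for all $|\mu|\le T$ and all $v$ with $p\|v\|^2\le T$.

*Proof.* By using a finite grid, we may fix $\mu$. By centering, we may assume $\bar v=0$. Put $\ell(t)=\min\{(\mu-t)_+,D\}$ for a large constant $D$.

*Case $\kappa=\infty$.* Take $c=\frac12\min\{\theta,1-\theta\}$ and $Z=a\cdot v$. The variable $y=\theta-c(\operatorname{sgn}Z-E\operatorname{sgn}Z)$ lies in $[0,1]$. Hence
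$$E(\mu-Z)_+\ge E[y(\mu-Z)]=\theta\mu+c\|v\|_* .$$
By (3) and (6), truncation costs $O_T(1/D)$. Apply Hoeffding's inequality to $\ell$ on a fine net of the ball $p\|v\|^2\le T$. The net has size $e^{O(n)}=e^{o(m)}$, so a union bound applies. Inequality (5) extends the result to the whole ball.

*Case $\kappa<\infty$.* Take $f$ and $c$ from Proposition III.4(ii). Let $S=\{h:|v_h|>L^{-1/4}\}$, so that $|S|\le Tn/\sqrt L$. Write $v=z+x$, with $z$ supported on $S$ and $x$ supported off $S$. Cauchy–Schwarz gives
$$\sqrt L|\bar x|=\sqrt L|\bar z|\le TL^{-1/4}.$$

First fix such a set $S$ and a vector $z$ supported on it with $p\|z\|^2\le T$. Let $\mathcal X$ consist of all $x$ supported off $S$ with
$$p\|x\|^2\le T,\qquad\|x\|_\infty\le L^{-1/4},\qquad\sqrt L|\bar x|\le TL^{-1/4}.$$
Put $Z_u=a_u\cdot z$, $\mu_u=\mu-Z_u$, and
$$\psi(x)=-\theta\mu-c\|z\|_*-c\sigma_0\|x\|.$$
In $V_2$, choose
$$y_u=f(\gamma_u)-c(\operatorname{sgn}Z_u-E\operatorname{sgn}Z_u)\in[0,1].$$
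The $Z_u$ are centered, have variance at most $T$, and are independent of the $\gamma_u$. Chebyshev's inequality gives the following, with errors tending to zero in probability uniformly in $z$:
$$\tfrac1m\textstyle\sum_uy_u\mu_u=\theta\mu+c\|z\|_*+o(1),$$
$$\tfrac1m\textstyle\sum_uy_u\gamma_u-\tfrac1m\|y\|\|\xi\|\ge E[\gamma f]-\dfrac{\|f\|+c}{\sqrt\kappa}-o(1)\ge c-o(1).$$
Since $\xi\cdot x\ge-\|\xi\|\|x\|$, we get $V_2\ge-o(1)$ whp. Applying (8) conditionally on the $Z_u$ gives the same for $V_1$. As $V_1$ is bounded below by a constant, $EV_1\ge-o(1)$.

By (3), (6) and $E\|G\|^2=O(m)$, it follows that $EF^G\ge-o(1)-O_T(1/D)$. For large $D$, Proposition IV.1 now gives
$$P(F<-\varepsilon/2)\le e^{-\Omega(m)} .$$
This is uniform in $S$ and $z$, because that proposition holds for arbitrary sequences.

There are $e^{o(n)}$ choices of $S$ together with a point of a fine net of vectors $z$ supported on $S$. Take a union bound and extend to all $z$ by (3) and (5). Finally, $\|v\|_*\le\|z\|_*+\sqrt2\sigma_0\|x\|$, so $c_1=c/\sqrt2$ works. ∎

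**Proposition IV.4.** Fix $\varepsilon>0$ and put $\eta=e^{-4/\varepsilon}$. Whp every $z$ with at most $\eta/p$ nonzero coordinates satisfies
$$\sum_u\bigl(z(N_u)\bigr)_-\ge d_{\min}\|z_-\|_1-2\varepsilon d\|z\|_1 .$$

*Proof.* Fix a set $S$ of $k\ge1$ caches with $q=kp\le\eta$, and let $X_u=|N_u\cap S|$. Since $P(X_u\ge j)\le q^j/j!$, we have $Eq^{-(X_u-1)_+}\le1+q$. Therefore
$$P\Bigl(\sum_u(X_u-1)_+>\varepsilon dk\Bigr)\le e^{dk}q^{\varepsilon dk}\le e^{-3dk}.$$
There are at most $n^k\le e^{2dk}$ such sets, and $\sum_ke^{-dk}\to0$. So whp none of these events occurs.

List the support of $z$ as $h_1,h_2,\dots$ in decreasing order of $|z_h|$. Let $t_j$ count the peers connected to $h_j$ and to an earlier cache in the list. We have just shown that $t_1+\dots+t_k\le\varepsilon dk$ for each $k$. Summation by parts gives $\sum_jt_j|z_{h_j}|\le\varepsilon d\|z\|_1$.

If $h^*$ is the first listed cache in $N_u$, then
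$$\bigl(z(N_u)\bigr)_-\ge\sum_{h\in N_u}(z_h)_--2\sum_{h\in N_u\setminus\{h^*\}}|z_h| .$$
Summing over the peers that meet the support proves the claim. ∎

**Proposition IV.5.** Let $R>0$. If $\bar v=0$ and $\|v\|_*\le R$, then
$$p\sum_h\min\{v_h^2,|v_h|\}\le R':=8R+2048R^2 .$$

*Proof.* Draw distinct caches $h_1,\dots,h_L,h'_1,\dots,h'_L$ uniformly, and let $N=\{h_1,\dots,h_L\}$. Then $E|\sum_i(v_{h_i}-v_{h'_i})|\le2R$. Swapping any pair preserves the distribution, so Khintchine's inequality gives
$$E\Bigl(\sum_i(v_{h_i}-v_{h'_i})^2\Bigr)^{1/2}\le2\sqrt2R .$$
Given the $h_i$, each $v_{h'_i}$ has mean $-v(N)/(n-L)$. Jensen's inequality and the triangle inequality yield
$$E\Bigl(\sum_{h\in N}v_h^2\Bigr)^{1/2}\le2\sqrt2R+\frac{\sqrt L\,R}{n-L}\le4R. \tag{10}$$

Let $S$ list the $\lceil1/(2p)\rceil$ coordinates largest in absolute value. Each is the first member of $S$ in $N$ with probability at least $p/2$. So (10) gives $p\sum_{h\in S}|v_h|\le8R$. Consequently $|v_h|\le16R$ off $S$.

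The variable $Y=\sum_{h\in N\setminus S}v_h^2$ has mean $V=p\sum_{h\notin S}v_h^2$ and variance at most $256R^2V$. If $V>2048R^2$, then $P(Y\ge V/2)\ge1/2$. This gives $E\sqrt Y>16R$, contrary to (10). ∎

**Proposition IV.6.** Fix $0<\theta<\Theta(\kappa)$ and $0<\zeta<1$. Whp, if $d_{\min}/d\ge\theta+\zeta$, then $\rho\ge\theta-\zeta$.

*Proof.* Put $c_2=\min\{c_1,\theta/2,\zeta/2\}$ and $R=2/c_2$, and take $R'$ from Proposition IV.5. Work on $\mathcal E_K$. We will choose a small constant $\varepsilon$ and then a large constant $Q$.

Consider any $v$ with $\bar v=0$ and $\|v\|_*\le R$. Among the bands $(Q^j,Q^{j+1}]$ with $0\le j<\lceil1/\varepsilon\rceil$, choose one in which the values $|v_h|$ have the smallest sum. Write $v=v'+v''+z$, collecting the coordinates below, in, and above this band. Proposition IV.5 gives
$$p\|v'\|^2\le R'Q^j,\qquad p\|v''\|_1\le\varepsilon R',$$
$$p\|z\|_1\le R',\qquad p\,|\operatorname{supp}z|\le R'Q^{-j-1}.$$
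By (5), deleting $v''$ changes $J$ by at most $5K^2R'\varepsilon$.

Put $\omega_\pm=p\|z_\pm\|_1$, $\mu=1+\omega_+-\omega_-$, and $e_u=\mu-a_u\cdot v'$. Then
$$1-a_u\cdot(v'+z)=e_u-z(N_u).$$
Let $U_0$ be the set of peers that meet the support of $z$. For every peer,
$$\bigl(e_u-z(N_u)\bigr)_+\ge(e_u)_++\bigl(z(N_u)\bigr)_--|e_u|\mathbf 1\{u\in U_0\}. \tag{11}$$
On $\mathcal E_K$,
$$\frac{|U_0|}m\le4K^2R'Q^{-j-1},\qquad\frac1m\sum_ue_u^2\le2(1+R')^2+2K^2R'Q^j .$$
By Cauchy–Schwarz, the last term of (11) has average $O_{K,R'}(Q^{-1/2})$. Choose $Q$ so that this is at most $\varepsilon$ and $R'/Q\le e^{-4/\varepsilon}$.

Apply Proposition IV.3, with $T=1+R'Q^{\lceil1/\varepsilon\rceil}$, to the first term on the right of (11). Apply Proposition IV.4 to the second. Whp, simultaneously for all the vectors $v$ considered,
$$\begin{aligned}J(v)&\ge\theta\mu+c_1\|v'\|_*+(\theta+\zeta)\omega_--O_{K,R'}(\varepsilon)\\&=\theta+c_1\|v'\|_*+\theta\omega_++\zeta\omega_--O_{K,R'}(\varepsilon).\end{aligned}$$
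By (3), $\|v\|_*\le\|v'\|_*+2\omega_++2\omega_-+2\varepsilon R'$. So for small enough $\varepsilon$,
$$J(v)\ge\theta+c_2\|v\|_*-\zeta .$$
This proves the bound when $\|v\|_*\le R$. When $\|v\|_*=R$, it gives $J(v)>1=J(0)$. Convexity along rays then gives $J(v)>1$ whenever $\|v\|_*>R$. ∎

### E. Zero Server Load with Fewer Than $2n$ Peers

**Proposition IV.7.** Fix $0<\varepsilon<1$. If $m\le(2-\varepsilon)n$, then whp $\rho=0$.

*Proof.* Adding peers preserves a perfect fractional matching, so assume $m=\lfloor(2-\varepsilon)n\rfloor$. By (2), we may assume $L\to\infty$. Put $\delta=\varepsilon/20$.

If a perfect fractional matching exists, there is an extreme one, $y$. Its support consists of $k$ peers with linearly independent vectors $\mathbf 1_{N_u}$. Since $y_u\le1$ and $\sum_uy_u=1/p$, we have $q:=kp\ge1$.

*Step 1: whp no such matching has $k\le(1-\delta)n$.* Some $k$ caches give an invertible $k\times k$ incidence matrix with the support, and this matrix determines $y$. Fix the $k$ peers and the $k$ caches. Fix also $t=\lfloor\delta n/8\rfloor$ disjoint pairs of other caches. Let $n_j$ count the chosen peers connected to exactly one cache of pair $j$.

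Condition on the $k\times k$ matrix and on each peer's number of connections to each pair. The remaining choices within pairs are independent and fair. The two caches of a pair must receive equal weight, so a sum of $n_j$ nonzero numbers with random signs must vanish. By Erdős's Littlewood–Offord bound [20], this has probability at most
$$2^{-n_j}\binom{n_j}{\lfloor n_j/2\rfloor}\le(n_j+1)^{-1/2}.$$
Thus the fixed choice yields a matching with probability at most $E\prod_j(n_j+1)^{-1/2}$.

To bound this expectation, reveal the connections to the pairs in order. Call a peer *light* while at most $L/2$ of its connections have been revealed. At most $n/4$ caches are revealed, so Hoeffding's inequality shows that a peer ceases to be light with probability at most $e^{-L/8}$. Hence at least $k/2$ peers stay light, except with probability $2^ke^{-Lk/16}$.

Consider a light peer with $l$ connections among the $n'\ge3n/4$ remaining caches. It meets the next pair exactly once with probability
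$$\frac{2l(n'-l)}{n'(n'-1)}\ge\frac p3 .$$
So, while at least $k/2$ peers are light, the conditional expectation of $(n_j+1)^{-1}=\int_0^1s^{n_j}ds$ is at most
$$\int_0^1e^{-(1-s)q/6}ds\le(1+q/12)^{-1}.$$
Using Jensen's inequality at each step and $Lk=qn$, we obtain, for large $L$,
$$E\prod_j(n_j+1)^{-1/2}\le2^ke^{-qn/16}+(1+q/12)^{-t/2}\le2(1+q/12)^{-t/2}.$$
For $k\le n/\sqrt L$, there are $e^{o(n)}$ choices of peers and caches, and $q\ge1$. For larger $k$, there are at most $8^n$ choices, and $q\ge\sqrt L$. The union bound tends to zero in both ranges.

*Step 2: whp no such matching has $k>(1-\delta)n$.* We use the following theorem of Wagner and Welzl [11]. For $M$ i.i.d. absolutely continuous points in $\mathbb R^j$, the origin lies in the interior of their convex hull with probability at most
$$P\bigl(\mathrm{Bin}(M-1,\tfrac12)\ge j\bigr). \tag{12}$$
Equality holds for standard Gaussian points [10]. The event is open, so adding vanishing Gaussian noise extends the upper bound to every distribution.

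Draw $M=\lfloor(2-\varepsilon/2)n\rfloor$ i.i.d. points in $\mathbf 1^\perp$. Each is standard Gaussian with probability $\varepsilon/8$ and is otherwise a copy of $a$. Whp there are at least $3\delta n$ Gaussian points and at least $m$ copies of $a$. Use the first $m$ copies as the peers.

Suppose they have an extreme matching with $k>(1-\delta)n$. Since $\sum_uy_ua_u=0$, the cone generated by its support is a linear space, of dimension $k-1$. The quotient of $\mathbf 1^\perp$ by this space has dimension less than $\delta n$. By the equality case of (12), the independent Gaussian points whp generate that quotient as a cone.

The origin is then interior to the convex hull of all $M$ points. By (12) with $j=n-1$, this event has probability $o(1)$. ∎

### F. Proofs of the Main Results

*Proof of Theorem III.2.* It suffices to treat subsequences on which $m/n\to\kappa\in[0,\infty]$ and $d$ stays on one side of $\frac12\ln n$. If $d<\frac12\ln n$, both $\rho$ and the minimum vanish whp by (2). If $\kappa<2$, both vanish whp by Proposition IV.7.

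Otherwise, (1) and Proposition IV.2 give the upper bound. For the lower bound, apply Proposition IV.6 to each of the finitely many positive multiples $\theta$ of $\zeta$ below $\Theta(\kappa)$. This gives, whp,
$$\rho\ge\min\{d_{\min}/d,\Theta(\kappa)\}-4\zeta .$$
Since $\zeta$ is arbitrary and $\Theta$ is continuous, the theorem follows. ∎

*Proof of Theorem III.3.* For (a), use Proposition IV.7 when $m^*=2n$. Otherwise $L<\frac12\ln n$ and $d\le(1-\varepsilon)\ln n$, so $n(1-p)^m\ge n^{\varepsilon-o(1)}$ and (2) applies.

For (b), we have $d\ge(1+\varepsilon)\ln n$. For $0<t<1$, the Chernoff bound gives
$$P(d_{\min}\le td)\le n\,e^{-d(1-t+t\ln t)}. \tag{13}$$
This tends to zero for a small enough $t=t(\varepsilon)$. Also $\Theta(m/n)\ge\Theta(2+2\varepsilon)>0$. Apply Theorem III.2. ∎

## V. Single Video Placement Comparisons

Let $m/m^*\to\nu\in(1,\infty)$. If $L=o(\ln n)$, then $\Theta(m/n)\to1$. The standard estimate for the minimum degree, in which (13) has the correct exponent, shows that $\rho$ tends to the root $t\in(0,1)$ of $1-t+t\ln t=1/\nu$. If instead $L/\ln n\to\infty$, then $d_{\min}/d\to1$ and $\rho\to\Theta(2\nu)$. The approximate limits are as follows.

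| Popularity $m/m^*$ | 1.5 | 2 | 5 |
|---|---|---|---|
| $\rho$ for $L=o(\ln n)$ | 0.10 | 0.19 | 0.44 |
| $\rho$ for $L/\ln n\to\infty$ | 0.51 | 0.61 | 0.80 |

The fading advantage of adaptation is attributed in [1] to caches receiving nearly equal numbers of requests. For the relative server load, the last row shows that this condition is not sufficient. With $L/\ln n\to\infty$ and $m=4n$, the request counts are asymptotically equal, yet adaptation removes about 39% of the load near $n/L$ copies.

The two terms in $m^*$ cross at $L=\frac12\ln n$. For the parameters $n=50$ and $L=4$ simulated in [1], they are $100$ and about $49$. The geometric term is therefore the larger one there, although our asymptotic theorems give no error bound at that size.

## VI. Multiple Video Placement

Consider separately coded videos that share a positive total storage budget. Let $\rho_i$ and $d_i$ refer to requested video $i$. Call the placement $w_h=1/L$ *full fixed placement*.

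**Proposition VI.1.** For every topology there is a price $\lambda\ge0$ with the following properties. Some optimal placement gives full fixed placement to every video with $\rho_id_i>\lambda$. No optimal placement gives it to a video with $\rho_id_i<\lambda$.

*Proof.* Let $\lambda$ be an optimal multiplier for the storage constraint. In every optimal placement, each video minimizes its load plus $\lambda C$. Full fixed placement has value $\lambda n/L$.

By Proposition III.1, a placement with $C<n/L$ has load at least $\rho_id_i(n/L-C)$, and equality is attainable for $C$ close to $n/L$. If $\rho_id_i>\lambda$, every minimizer therefore uses at least $n/L$ copies and can be replaced by full fixed placement. If $\rho_id_i<\lambda$, full fixed placement is not a minimizer. ∎

Apart from ties, $\rho_id_i$ thus identifies the videos for which the hybrid policy can use full fixed placement without loss. For any given video with $m_i$ peers, Theorem III.2 evaluates this index as
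$$\rho_id_i=\min\{d_{\min,i},\ d_i\,\Theta(m_i/n)\}+o(d_i)$$
in probability. The expression uses only the number of requests at each cache.

## VII. Conclusion and Future Work

For a separately coded video on a large random topology with $2\le L\le n/2$, we found the largest factor by which adaptation reduces the server load of fixed fractional placement. It is set either by the least requested cache or by a Gaussian quantity that depends only on $m/n$. Combining the two effects gives no further asymptotic gain.

Two questions remain open here. One is the number of copies that adaptation saves at zero server load when $m<m^*$. The other is the width of the transition near $L=\frac12\ln n$, where both obstructions disappear together.
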